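# Exact output tracking at prescribed times with unknown unstable linear internal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output tracking with an infinite sequence of deadlines. At each deadline the error and its first $r-1$ derivatives must vanish, ahead of it the error must stay in a prescribed funnel, and state and input must be bounded for all time. The system is unknown. It has known relative degree $r$ and a nonlinearity with the high-gain property. Its internal dynamics are linear up to a bounded perturbation, stabilizable and detectable, and of any finite dimension. If they are not asymptotically stable, the problem is shown to be solvable if and only if the unconstrained times contain intervals of a fixed length at bounded distances. Under this condition, one controller works for all such systems and all bounded disturbances, using only exact measurements of the error and these derivatives. Without it, no causal controller works for all references, even with full knowledge of the model.

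## 1 Introduction

Many tasks require an output to take an exact value at an exact time, and to do so repeatedly. A manipulator places one component after another, and a vehicle docks at every stop of its route. Meanwhile the internal states, such as an unactuated link or a balanced load, must stay bounded.

Funnel control was introduced in [1] to confine the tracking error of an unknown system to a prescribed region. In [2] it is developed for nonlinear systems of arbitrary relative degree; see also the survey [3]. In [4] regulation in prescribed time is obtained by a scaling which diverges at the final time. In [5] Lanza uses a funnel function with a pole and obtains exact tracking at one prescribed time, without a model and with bounded input. The results [1,2,5] assume bounded-input bounded-output internal dynamics, the nonlinear counterpart of the minimum phase property. Such an assumption is also made in the data-driven scheme [6] and in the recent model-free design [7]. By [8], the minimum phase property is necessary for an arbitrarily good response of a linear single-input single-output system.

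We now turn to non-minimum phase systems. In [9] exact tracking is achieved by noncausal inversion, which needs the model and the future of the reference. In [10,11] funnel control is applied to a redefined output, constructed from knowledge of the unstable internal dynamics. Generalized holds [12] allow adaptive model following at sampling instants for linear plants, given information on their order [13]. The universal controller in [14] stabilizes, but imposes no specification on the error. To our knowledge, no controller is available which meets exact deadlines with bounded signals when the unstable internal dynamics, their dimension and the size of the disturbances are all unknown.

Our starting point is that, on the bounded time interval considered in [5], linear internal dynamics need not be stable. Instability matters only when the task is repeated, and then the time between two tasks can be used to remove it. As the main contribution we determine exactly how much free time is needed, for the class in Definition 2.2. Intervals of any fixed length, recurring at bounded distances, suffice for one model-free controller (Theorem 3.1). Without them, no causal controller succeeds for any system of the class whose linear internal dynamics are not asymptotically stable (Theorem 3.2). Thus arbitrary funnels can be enforced for all but an arbitrarily small fraction of the time. We also give a local version for nonlinear internal dynamics (Corollary 3.3), and compare the error in the free intervals with a lower bound for all causal controllers (Proposition 4.1).

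Three further ideas are taken from earlier work. The output is treated as an input of the internal dynamics, which are observed through $y^{(r)}$, as in [15]. Probing proportional to the measured signals alternates with control, as in [16]. The correction is computed from shifted copies of recorded data, as in [17] and its regularized and quantitative versions [18,19,20]. Since we know neither an order nor a disturbance bound, the required estimates are proved directly. All proofs are in the appendix.

**Nomenclature.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ the sum of absolute values, and $\|\cdot\|_\infty$ the essential supremum norm. The unit vectors of $\mathbb R^m$ are $\mathbf e_1,\dots,\mathbf e_m$. $\mathcal W^{r,\infty}$ denotes the functions whose weak derivatives of order $0,\dots,r$ are essentially bounded. A matrix is Hurwitz if all its eigenvalues have negative real part.

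## 2 Control objective, system class, feedback law

We consider systems

$$
\begin{aligned}
y^{(r)}(t)&=f\big(d(t),x(t),u(t)\big)+S\eta(t)+g_1\big(t,x(t),\eta(t),u(t)\big),\\
\dot\eta(t)&=Q\eta(t)+Py(t)+g_2\big(t,x(t),\eta(t),u(t)\big),
\end{aligned}\tag{1}
$$

where $x=(y,\dot y,\dots,y^{(r-1)})$, $u(t),y(t)\in\mathbb R^m$ and $\eta(t)\in\mathbb R^\nu$. Only $m$ and $r$ are known. For a reference $y_{\rm ref}\in\mathcal W^{r,\infty}(\mathbb R_{\ge0};\mathbb R^m)$ we set $e=y-y_{\rm ref}$. The controller measures $e,\dots,e^{(r-1)}$, but not $\eta$. Solutions are understood in the sense of Carathéodory.

### 2.1 Control objective

A *schedule* consists of

- deadlines $0=T_0<T_1<T_2<\cdots$ with $T_k\to\infty$,
- starting times $t_k\in[T_{k-1},T_k]$, $k\ge1$, with $t_1>0$,
- continuous funnel boundaries $\psi_k:[t_k,T_k)\to(0,1]$.

The objective is that, for all $k\ge1$,

$$
e^{(i)}(T_k)=0,\qquad i=0,\dots,r-1,\tag{2a}
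$$
$$
\|e(t)\|<\psi_k(t),\qquad t\in[t_k,T_k),\tag{2b}
$$

and that

$$
x,\ \eta,\ u\ \text{ are bounded on }\mathbb R_{\ge0}.\tag{2c}
$$

The boundary $\psi_k$ may tend to zero at any rate. If $t_k=T_k$, only the deadline is imposed. The set of constrained times is $\mathcal I=\bigcup_{k\ge1}[t_k,T_k]$. The decisive property of a schedule is the following *gap condition*.

**(G)** There exist $L\ge\ell>0$ such that every interval $[t,t+L]\subset\mathbb R_{\ge0}$ contains an open interval of length $\ell$ which is disjoint from $\mathcal I$.

### 2.2 System class

We use the high-gain property of [2,5].

**Definition 2.1.** A continuous function $f:\mathbb R^p\times\mathbb R^{rm}\times\mathbb R^m\to\mathbb R^m$ has the *high-gain property* if there is $v_*\in(0,1)$ such that, for every nonempty compact $\mathcal K\subset\mathbb R^p\times\mathbb R^{rm}$, the continuous function

$$
\chi(s)=\min\{\langle v,f(\delta,z,-sv)\rangle \mid (\delta,z)\in\mathcal K,\ v_*\le\|v\|\le1\},\qquad s\in\mathbb R,
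$$

is unbounded from above.

**Definition 2.2.** System (1) belongs to $\mathcal M^{m,r}$ if

(a) $d\in\mathcal L^\infty(\mathbb R_{\ge0};\mathbb R^p)$ and $f$ has the high-gain property,

(b) $g=(g_1,g_2)$ is bounded, measurable in $t$ and continuous in the other arguments,

(c) $(Q,P)$ is stabilizable and $(Q,S)$ is detectable.

It is called *minimal* if $(Q,P)$ is controllable and $(Q,S)$ is observable.

The function $f$ may grow arbitrarily in $x$ and be non-affine in $u$, and the control direction is unknown. Compared with [2,5], the class admits unstable internal dynamics, but not general nonlinear operators with memory. Neither class contains the other.

### 2.3 Feedback law

The controller is a concatenation of docking steps.

**Docking step.** The data are an interval $[a,b)$, a continuous $\psi:[a,b)\to(0,1]$, and an offset $w\in\mathcal C^r([a,b];\mathbb R^m)$ with $w^{(i)}(a)=e^{(i)}(a)$ and $w^{(i)}(b)=0$ for $i<r$. With $\kappa=1/(4r)$ define

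$$
\rho(t)=\min\Big\{\kappa(b-t),\ \inf_{s\in[a,b)}\big(\tfrac12\psi(s)^{1/r}+\kappa|t-s|\big)\Big\}.\tag{3}
$$

This function is positive on $[a,b)$, at most $1/2$, and has Lipschitz constant $\kappa$. Set

$$
z_k=\sum_{i=0}^{k-1}\binom{k-1}{i}\rho^{\,i-r}(e-w)^{(i)},\qquad k=1,\dots,r,\tag{4}
$$

and, on the domain $\|z_r\|<1$,

$$
u=N\Big(\frac1{1-\|z_r\|^2}\Big)z_r,\qquad N(s)=s\sin s.\tag{5}
$$

This is a variant of the controller in [5], which combines a scaling as in [4] with the gain of [2]. The function $1/\rho$ plays the role of the funnel function with a pole.

A step may begin with a *release* of maximal duration $\varepsilon\in(0,(b-a)/2]$. This means that $u=0$ on $[a,a+\varepsilon')$, where $a+\varepsilon'$ is the earlier of $a+\varepsilon$ and the first time at which $\|z_r\|=1/2$. Afterwards (5) is applied. Since $z_r(a)=0$, we have $\varepsilon'>0$. The release returns the *reading*

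$$
h=e^{(r-1)}(a+\varepsilon')/\varepsilon'.
$$

**Slots.** Fix a nonnegative $\beta\in\mathcal C^r(\mathbb R;\mathbb R)$ with support in $[1/2,1]$ and integral one. A *slot* of length $\tau$ and weight $c\in\mathbb R^m$ is a docking step on $[a,a+\tau)$ with $\psi=1$ and

$$
w(t)=\tau^{-1}\beta\big((t-a)/\tau\big)\,c.
$$

**Windows.** Assume (G). Choose *windows* $W_j=[s_j,s_j+\ell]$, $j\ge1$, whose interiors do not meet $\mathcal I$, such that for some $\Lambda<\infty$

$$
s_1>0,\qquad 0\le s_{j+1}-s_j-\ell\le\Lambda.\tag{6}
$$

For instance, take $W_j\subset[jL,(j+1)L]$. The points $0,t_k,T_k,s_j,s_j+\ell$ divide $\mathbb R_{\ge0}$ into intervals. On each interval which is not a window we perform one docking step without release. We take $\psi=\psi_k$ on $[t_k,T_k)$ and $\psi=1$ otherwise. On the first interval, $[0,\min\{t_1,s_1\})$, the offset $w$ is the polynomial of degree at most $2r-1$ with the required boundary values. On all others $w=0$.

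In each window we set $\Delta=\ell/(4m+7)$ and run four stages, of total length $\ell$.

1. *Hold.* Perform a docking step of length $\Delta$ with $w=0$, $\psi=1$ and no release. Put $n=1+\lfloor\sup\|u\|\rfloor$, with the supremum taken over this step, and $\tau=\Delta/n$. All slots in this window have length $\tau$.

2. *Gauge.* Perform $n$ slots with weight zero and releases with $\varepsilon=\tau/2$. Let $R$ be one plus the largest norm of the readings.

3. *Probe.* Perform $D=4(m+1)n$ slots, numbered $k=0,\dots,D-1$, with releases with $\varepsilon=\min\{\tau/2,1/R\}$ and weights
$$
c_{4nq-1}=R\,\mathbf e_q\quad(q=1,\dots,m),\qquad c_k=0\ \text{ otherwise}.\tag{7}
$$
Record the readings $h_k$.

4. *Reset.* For $\gamma=(\gamma_0,\dots,\gamma_{D-3n})\in\mathbb R^{D-3n+1}$ and $0\le i<3n$ write
$$
c_i^\gamma=\sum_l\gamma_lc_{l+i},\qquad h_i^\gamma=\sum_l\gamma_lh_{l+i}.\tag{8}
$$
Let $\gamma$ be the minimizer of least Euclidean norm of the convex, coercive function
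$$
J(\gamma)=\|\gamma\|_1+\sum_{i\notin[n,2n)}\|c_i^\gamma\|+\max_{0\le i<n}\|h_i^\gamma-h_{D-n+i}\|+\max_{2n\le i<3n}\|h_i^\gamma\|.\tag{9}
$$
Perform $n$ slots without release, with weights $c_n^\gamma,\dots,c_{2n-1}^\gamma$.

**Remark 2.3.** We comment on the construction.

i) Every release starts from zero error and applies zero input. The unknown nonlinearity is then bounded, however large $\eta$ is. A short release therefore measures $S\eta$ up to a bounded error.

ii) The cost (9) asks for a combination of recorded segments which begins like the latest readings and ends at rest. Its middle part is then applied.

iii) No bound for $\nu$ is needed. If the hold stage selects too few samples, then the input was small, and this turns out to imply that $\eta$ was already bounded by a fixed constant. Too many samples do no harm, because the norms in (9) give estimates which are uniform in $n$.

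iv) No data are carried from one window to the next.

## 3 Main result

**Theorem 3.1.** *Let a schedule satisfy* (G), *and choose windows as in* (6). *For every system in $\mathcal M^{m,r}$, every initial state and every $y_{\rm ref}\in\mathcal W^{r,\infty}(\mathbb R_{\ge0};\mathbb R^m)$, the controller of Section 2.3 yields a closed loop which has a solution. Every maximal solution has the following properties.*

*i) It is defined on $\mathbb R_{\ge0}$.*

*ii) It meets all deadlines and funnels, that is,* (2a) *and* (2b) *hold.*

*iii) The signals $x,\eta,u$ are bounded. The bound depends only on $f,Q,P,S,\beta,t_1$, the windows, and upper bounds for $d$, $g$, $y_{\rm ref},\dots,y_{\rm ref}^{(r)}$ and the initial state. In particular, it does not depend on the funnel boundaries.*

*iv) If the system is minimal, then on $[s_1+\ell,\infty)$ the bound can be chosen independent of the initial state.*

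For the converse we admit much more information. Fix a system and an initial state. A *causal controller* with preview $H\in[0,\infty)$ is any rule which determines $u(t)$ from the state $(x,\eta)$ on $[0,t]$ and from the reference and its derivatives on $[0,t+H]$. It may depend on the model, the schedule and the whole disturbance. It *solves the problem* if, for every reference, the closed loop has a solution, every solution extends to $\mathbb R_{\ge0}$, and every global solution satisfies (2a)–(2c).

**Theorem 3.2.** *Consider a system in $\mathcal M^{m,r}$, an initial state and a schedule.*

*i) If $Q$ is Hurwitz, the controller of Section 2.3 without any windows solves the problem.*

*ii) If $Q$ is not Hurwitz and* (G) *fails, no causal controller with finite preview solves the problem.*

Hence, within $\mathcal M^{m,r}$, the problem is solvable if and only if $Q$ is Hurwitz or (G) holds. Knowing the model, the internal state and the disturbance makes no further schedule feasible.

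Since the bound in Theorem 3.1 is uniform in $g$, a local result for nonlinear internal dynamics follows.

**Corollary 3.3.** *Let a schedule satisfy* (G), *and consider*

$$
y^{(r)}=F(d,x,\eta,u),\qquad\dot\eta=G(d,x,\eta,u),\tag{10}
$$

*where $F,G$ are continuously differentiable near the origin and vanish there. Assume that the symmetric part of $\partial_uF(0)$ is definite, and that the linearization with input $u$ and output $y$ is controllable and observable. Then there are $\delta_0\in(0,1]$ and $C_0>0$ with the following property.*

*Let $0<\delta\le\delta_0$. Apply the controller of Section 2.3 to $e/\delta$ and multiply its output by $\delta$. If the initial state, $d$ and $y_{\rm ref},\dots,y_{\rm ref}^{(r)}$ are bounded by $\delta$, then a solution exists, and every maximal solution is global, satisfies* (2a) *and* (2b), *and obeys $\|(x,\eta,u)\|_\infty\le C_0\delta$.*

**Remark 3.4.** As in [5], the gains diverge at the end of a docking step although the input stays bounded. We assume exact measurements and an instantaneous minimization of (9), and claim no robustness to measurement noise. Inside the windows the error is bounded, but its size is not prescribed. Section 4.2 shows that large errors there cannot be avoided in general.

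## 4 Examples

### 4.1 Linear systems and a balancing maneuver

Consider a stabilizable and detectable linear system with strict relative degree $r$, whose high-frequency gain has a definite symmetric part. Its Byrnes–Isidori form (see, e.g., [10]) belongs to $\mathcal M^{m,r}$, and the eigenvalues of $Q$ are its invariant zeros. Take $t_k=T_k=kT$ for some $T>0$. Then one controller achieves $e(kT)=0$ for all $k\ge1$, with bounded signals, for all these systems. The state dimension, the zeros and the size of the disturbances in (1) are arbitrary.

For a nonlinear example, take an inverted pendulum on a cart, with unit parameters and the cart position as output:

$$
2\ddot y+\ddot\vartheta\cos\vartheta-\dot\vartheta^2\sin\vartheta=u+d,\qquad \ddot\vartheta+\ddot y\cos\vartheta=\sin\vartheta.
$$

With $\eta_1=y+\vartheta$ and $\eta_2=\dot\eta_1$, the linearization is

$$
\ddot y=y-\eta_1+u+d,\qquad\dot\eta_1=\eta_2,\qquad\dot\eta_2=\eta_1-y.
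$$

It is controllable and observable, and $Q$ has the eigenvalues $\pm1$. By Corollary 3.3, for small data the cart meets every deadline exactly while the pendulum stays near the upright position. The angle is never measured.

### 4.2 Error in the windows and length of the tracking phases

Fix $\ell>0$. For $\Lambda>0$ let $T_k=k(\Lambda+\ell)$, $t_k=T_{k-1}+\ell$ and $W_j=[T_j,T_j+\ell]$, with arbitrary funnel boundaries. Tracking phases of length $\Lambda$ then alternate with windows. Set

$$
E=\sup_{j\ge2}\int_{W_j}\|e(t)\|\,dt.
$$

**Proposition 4.1.** *Fix a minimal system in $\mathcal M^{m,r}$ and an initial state. Suppose that the largest real part $\mu$ of the eigenvalues of $Q$ is positive. There are $K_0,C_1,C_2>0$, independent of $\Lambda$ and of the funnel boundaries, such that the following hold.*

*i) The controller of Section 2.3 gives $E\le C_2(1+\Lambda)^{\nu-1}e^{\mu\Lambda}$ whenever $y_{\rm ref},\dots,y_{\rm ref}^{(r)}$ are bounded by $K_0$.*

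*ii) For every causal controller without preview which solves the problem, some such reference gives a solution with $E\ge C_1e^{\mu\Lambda}$.*

So the model-free controller attains the best possible exponential rate in $\Lambda$.

## 5 Conclusion

For systems with the high-gain property and stabilizable, detectable internal dynamics which are linear up to a bounded perturbation, we characterized the schedules on which exact tracking with bounded signals is possible. Short recurring gaps replace the minimum phase assumption, and they can be used without a model. For general nonlinear internal dynamics our result is only local.

## Appendix: Proofs

We first establish three lemmas.

**Lemma A.1.** *In a docking step, with or without release, the closed loop has a solution. Every maximal solution exists on $[a,b)$, extends continuously to $b$, and satisfies*

$$
\|e-w\|<\psi,\qquad\|(e-w)^{(i)}\|\le3^{r-1}\rho^{\,r-i}\quad(0\le i<r).\tag{11}
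$$

*In particular, $e^{(i)}(b)=0$ for $i<r$. The input is bounded. If $M$ bounds $\|d\|$, $\|x\|$ and $\|S\eta+g_1-y_{\rm ref}^{(r)}-w^{(r)}\|$ almost everywhere on the step, then the bound for $u$ depends only on $f$, $r$ and $M$.*

*Proof.* Carathéodory's theorem gives solutions on the relatively open set where $t\in[a,b)$ and $\|z_r\|<1$, both during and after a release. Consider a maximal one.

Put $\xi_i=\rho^{\,i-r}(e-w)^{(i)}$ for $0\le i\le r$. Then $\rho\dot\xi_i=\xi_{i+1}-(r-i)\dot\rho\,\xi_i$ for $i<r$. Define $z_{r+1}$ by (4) and set $z_0=0$. Pascal's rule and the identity $(k-1-i)\binom{k-1}{i}=(k-1)\binom{k-2}{i}$ yield, almost everywhere,

$$
\rho\dot z_k=z_{k+1}-z_k-\dot\rho\big((r-k+1)z_k+(k-1)z_{k-1}\big),\qquad1\le k\le r.\tag{12}
$$

We claim that $\|z_k\|<2^{r-k}$ for $1\le k\le r$. This holds for $k=r$ by the choice of the domain, and $z_k(a)=0$ for these $k$. Suppose that equality is first reached at time $t^*$, for some $k<r$. Shortly before $t^*$, (12) gives

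$$
\rho\tfrac{d}{dt}\|z_k\|\le-\|z_k\|+2^{r-k}\big(\tfrac12+\kappa(r+k-1)\big)<0,
$$

since $\kappa(r+k-1)<1/2$. This is a contradiction, and the claim follows.

Inverting (4) gives $\xi_i=\sum_{l=0}^i(-1)^{i-l}\binom il z_{l+1}$. Hence $\|\xi_i\|\le2^{r-1}(3/2)^i\le3^{r-1}$ for $i<r$. Moreover, $\|e-w\|<2^{r-1}\rho^r<\psi$ by (3). This proves (11) on the interval of existence. Thus $x$ is bounded there. So is $\eta$, which solves a linear equation with bounded forcing on a bounded interval. A finite $M$ as in the statement therefore exists.

By (12) and these bounds, $\|\rho\dot z_r-\xi_r\|\le C_r$ for a constant $C_r$ depending only on $r$. Let $\chi$ belong to the set $\mathcal K=\{\|\delta\|\le M,\ \|z\|\le M\}$. Taking $v=-z_r$ in Definition 2.1, we find that whenever (5) is active and $\|z_r\|\ge v_*$,

$$
\rho\tfrac{d}{dt}\tfrac12\|z_r\|^2\le M+C_r-\chi\Big(N\big(\tfrac1{1-\|z_r\|^2}\big)\Big).
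$$

The function $N$ maps every half-line $[s,\infty)$ onto $\mathbb R$. So there is $\theta\in(\max\{v_*,1/2\},1)$, depending only on $f,r,M$, such that the right-hand side is negative for $\|z_r\|$ near $\theta$. When (5) is switched on, $\|z_r\|\le1/2$. Consequently $\|z_r\|<\theta$ throughout, and $\|u\|\le1/(1-\theta^2)$.

For each $b'<b$, the solution therefore stays in a compact subset of the domain up to time $b'$. Hence it exists on $[a,b)$. Its derivative is bounded, so it has a limit at $b$. Finally, $\rho(t)\to0$ as $t\to b$, and (11) gives $e^{(i)}(b)=w^{(i)}(b)=0$. ∎

For $n\ge1$ and $\tau=\Delta/n$ we set

$$
A=e^{Q\tau},\qquad B=\int_0^1e^{Q\tau(1-s)}P\,\beta(s)\,ds.
$$

**Lemma A.2.** *Let the system be minimal. There are $n_0$ and $C$, depending only on $Q,P,S,\Delta$, such that the following hold for all $n\ge n_0$ and all $\lambda,\xi\in\mathbb R^\nu$.*

*(a) $|\langle\lambda,e^{Qt}\xi\rangle|\le C\max_{0\le i<n}|\langle\lambda,A^i\xi\rangle|$ for $t\in[0,5\Delta]$.*

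*(b) $\|\lambda\|\le C\max_{0\le i<n,\,1\le q\le m}|\langle\lambda,A^iB\mathbf e_q\rangle|$.*

*(c) If $\xi_{i+1}=A\xi_i+Bb_i$ for $0\le i<n$, then*

$$
\|\xi_0\|+\|\xi_n\|\le C\Big(\max_{0\le i<n}\|S\xi_i\|+\sum_{i=0}^{n-1}\|b_i\|\Big).
$$

*Proof.* The entries of $e^{Qt}$ span a finite-dimensional space of analytic functions, on which $|\phi|_\Delta=\max_{[0,\Delta]}|\phi|$ is a norm. Hence $|\phi|+|\dot\phi|\le C|\phi|_\Delta$ on $[0,5\Delta]$ for all $\phi$ in this space. It follows that

$$
|\phi|_\Delta\le\max_{0\le i<n}|\phi(i\tau)|+C\tau|\phi|_\Delta.
$$

For large $n$ the last term can be absorbed, and (a) follows.

By controllability, $\lambda\mapsto\max_q\max_{t\in[0,\Delta]}|\langle\lambda,e^{Qt}P\mathbf e_q\rangle|$ is a norm. Together with (a), this gives (b) with $P$ in place of $B$. Since $\|B-P\|\le C\tau$, assertion (b) holds for large $n$.

Likewise, observability and (a) give $\|\xi_0\|\le C\max_{i<n}\|SA^i\xi_0\|$. The matrices $B$ and $A^i$, $i\le n$, are bounded uniformly in $n$. So $\|\xi_i-A^i\xi_0\|\le C\sum_l\|b_l\|$ for $i\le n$, which yields (c). ∎

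We also use an elementary fact.

**(F)** If finitely many vectors $v_l\in\mathbb R^\nu$ satisfy $\max_l|\langle\lambda,v_l\rangle|\ge\alpha\|\lambda\|$ for some $\alpha>0$ and all $\lambda$, then every $\xi$ can be written as $\sum_l\gamma_lv_l$ with $\|\gamma\|_1\le\|\xi\|/\alpha$.

Indeed, by the separation theorem the convex hull of the vectors $\pm v_l$ contains the ball of radius $\alpha$.

The next lemma is the core of the argument. One window brings the internal state into a fixed ball, however large it was before.

**Lemma A.3.** *Let the system be minimal. Consider a solution on a window $W=[s,s+\ell]$ with $e^{(i)}(s)=0$ for $i<r$. Let $K$ bound $d$, $y_{\rm ref},\dots,y_{\rm ref}^{(r)}$ and the values of $g$ along this solution. There is $C$, depending only on $f,Q,P,S,\beta,\ell,K$, such that*

$$
\|\eta(s+\ell)\|\le C,\qquad\int_W\|e(t)\|\,dt\le C\big(1+\|\eta(s)\|\big).\tag{13}
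$$

*Moreover, $x,\eta,u$ are bounded on $W$ in terms of the same data and an upper bound for $\|\eta(s)\|$.*

*Proof.* The proof consists of seven steps. The letter $C$ denotes constants with the stated dependence. They never depend on $n$, $R$ or $X:=1+\|\eta(s)\|$.

*Step one.* We derive a sampled description. By (11),

$$
\dot\eta=Q\eta+Pw+v,\qquad v=Py_{\rm ref}+P(e-w)+g_2,\qquad\|v\|\le C.\tag{14}
$$

Call a solution of (14) with $v=0$ *nominal*. If a nominal solution agrees with $\eta$ at one time, it differs from $\eta$ by at most $C$ on the rest of $W$. A slot of weight $c$ maps a nominal state $\xi$ to $A\xi+Bc$, and has $\int\|w\|=\|c\|$. For $t'\le t$ in $W$,

$$
\|\eta(t)\|\le C\Big(1+\|\eta(t')\|+\int_{t'}^t\|w\|\Big).\tag{15}
$$

During a release starting at $a$ we have $u=0$ and $w=0$. Hence $\|x\|\le C$ and $\|e^{(r)}-S\eta\|\le C$. Also $\|\eta(t)-\eta(a)\|\le C\varepsilon(1+\|\eta(a)\|)$ there. Since $e^{(r-1)}(a)=0$, the reading is the mean of $e^{(r)}$ over the release. Thus

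$$
\|h-S\eta(a)\|\le C\big(1+\varepsilon\|\eta(a)\|\big).\tag{16}
$$

*Step two.* We give rough bounds, valid for every $n$. By Lemma A.1, applied to the hold stage, $n$ is bounded in terms of an upper bound for $X$. By (15) and (16), $R\le CX$, and $\eta$ and all readings are bounded by $CX$ until the end of the probe stage. The minimizer therefore satisfies $\|\gamma\|_1\le J(0)\le CX$. Furthermore,

$$
\int_W\|w\|\le mR\,(1+\|\gamma\|_1)\le CX^2.\tag{17}
$$

So $w,\dots,w^{(r)}$ and $\eta$ are bounded in terms of an upper bound for $X$. By Lemma A.1, so are $x$ and $u$. This proves the last assertion of the lemma, without using minimality.

*Step three.* We show that $R$ dominates the internal state if $n$ is large. Let $\xi$ be the value of $\eta$ at the start of the gauge stage. By Step one, the $i$-th reading of this stage differs from $SA^i\xi$ by at most $C(1+\tau\|\xi\|)$. For $n\ge n_0$, Lemma A.2(c) gives $\|\xi\|\le C(R+\tau\|\xi\|)$. We enlarge $n_0$ so that the last term can be absorbed, and keep it fixed from now on. Then $\|\xi\|\le CR$, and by (15) $\|\eta\|\le CR$ throughout the probe stage.

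Let $\bar\eta_0$ be the value of $\eta$ at the start of the probe stage, and set $\bar\eta_{k+1}=A\bar\eta_k+Bc_k$. Since $\varepsilon\le1/R$ in this stage, (16) yields, for $n\ge n_0$,

$$
\|\bar\eta_k\|\le CR\quad(k\le D),\qquad\|h_k-S\bar\eta_k\|\le C\quad(k<D).\tag{18}
$$

*Step four.* We settle the case $n<n_0$. In the hold stage we then have $\|u\|<n_0$ and $\|x\|\le C$, so $\|e^{(r)}-S\eta\|\le C$. Integrating, and using (11) and Step one, we get

$$
\max_{t\in[0,\Delta]}\Big\|\int_0^tSe^{Qt'}\eta(s)\,dt'\Big\|\le C.
$$

By observability, the left-hand side is a norm of $\eta(s)$. Hence $X\le C$, and (13) follows from (11), (15) and (17). From now on, let $n\ge n_0$.

*Step five.* We show that data segments with zero weights generate every state. Let

$$
\mathcal J=\{4nq+i\mid0\le q\le m,\ 0\le i<n\}\subset\{0,\dots,D-3n\}.
$$

By (7), $c_{l+i}=0$ for $l\in\mathcal J$ and $0\le i<3n$. Put $\zeta_q=\bar\eta_{4nq}$. Then $\bar\eta_{4nq+i}=A^i\zeta_q$ for $i<n$, and

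$$
R\,A^iB\mathbf e_q=A^i\zeta_q-A^{4n+i}\zeta_{q-1},\qquad1\le q\le m.
$$

For $\lambda\in\mathbb R^\nu$ let $\sigma=\max_{l\in\mathcal J}|\langle\lambda,\bar\eta_l\rangle|$. Lemma A.2(a) gives $|\langle\lambda,A^{4n+i}\zeta_{q-1}\rangle|\le C\sigma$ for $i<n$. Hence $R|\langle\lambda,A^iB\mathbf e_q\rangle|\le C\sigma$, and Lemma A.2(b) gives $R\|\lambda\|\le C\sigma$. By (F), every $\xi\in\mathbb R^\nu$ has a representation

$$
\xi=\sum_{l\in\mathcal J}\gamma_l\bar\eta_l,\qquad\|\gamma\|_1\le C\|\xi\|/R.\tag{19}
$$

*Step six.* We show that $\min J\le C$. Define $\bar\eta_i^\gamma$, $0\le i\le3n$, as in (8). By linearity and (18), every $\gamma$ satisfies

$$
\bar\eta_{i+1}^\gamma=A\bar\eta_i^\gamma+Bc_i^\gamma,\qquad\|h_i^\gamma-S\bar\eta_i^\gamma\|\le C\|\gamma\|_1\qquad(0\le i<3n).\tag{20}
$$

By Lemma A.2(b), (F) and (18), there are $b_0,\dots,b_{n-1}\in\mathbb R^m$ with

$$
A^n\bar\eta_D+\sum_{i=0}^{n-1}A^{n-1-i}Bb_i=0,\qquad\sum_{i=0}^{n-1}\|b_i\|_1\le CR.
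$$

For $1\le q\le m$ and $0\le i<n$, consider the segment of length $3n$ starting at $l(q,i)=4nq-1-n-i$. It contains exactly one nonzero weight, namely $R\mathbf e_q$ at position $n+i$. The indices $l(q,i)$ are distinct and lie in $\{0,\dots,D-3n\}$.

Set $\gamma'_{l(q,i)}=\langle b_i,\mathbf e_q\rangle/R$, with all other entries zero. Then $c^{\gamma'}_{n+i}=b_i$ for $0\le i<n$, and all other $c_i^{\gamma'}$ vanish. Moreover, $\|\gamma'\|_1\le C$ and $\|\bar\eta_0^{\gamma'}\|\le CR$. By (19), there is $\gamma''$ supported on $\mathcal J$ with

$$
\bar\eta_0^{\gamma''}=\bar\eta_{D-n}-\bar\eta_0^{\gamma'},\qquad\|\gamma''\|_1\le C.
$$

All $c_i^{\gamma''}$ vanish. Let $\gamma^*=\gamma'+\gamma''$. Since $c_k=0$ for $k\ge D-n$, the recursion in (20) gives $\bar\eta_i^{\gamma^*}=\bar\eta_{D-n+i}$ for $0\le i\le n$. By the choice of the $b_i$, it then gives $\bar\eta_i^{\gamma^*}=0$ for $i\ge2n$. With (18) and (20) we conclude that $J(\gamma^*)\le C$.

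*Step seven.* We evaluate the reset. The minimizer $\gamma$ satisfies $\|\gamma\|_1\le J(\gamma)\le C$. Apply Lemma A.2(c) to the two sequences

$$
\bar\eta_i^\gamma-\bar\eta_{D-n+i}\qquad\text{and}\qquad\bar\eta^\gamma_{2n+i},\qquad0\le i\le n.
$$

In both cases the right-hand side is at most $C$, by (9), (18) and (20). Thus

$$
\|\bar\eta_n^\gamma-\bar\eta_D\|\le C,\qquad\|\bar\eta_{2n}^\gamma\|\le C.
$$

The reset stage takes the nominal state $\bar\eta_D$ to $\bar\eta_{2n}^\gamma+A^n(\bar\eta_D-\bar\eta_n^\gamma)$, which has norm at most $C$. By Step one, $\|\eta(s+\ell)\|\le C$. Finally, the first inequality in (17) now gives $\int_W\|w\|\le CR\le CX$. Together with (11), this proves (13). ∎

**Proof of Theorem 3.1.** *Step one.* We show i) and ii). By Lemma A.1, each docking step can be completed and ends with $e^{(i)}=0$ for $i<r$. This is the initial condition required by the next step. The number $n$ is finite in every window, so bounded time intervals contain finitely many steps. Hence solutions exist, and maximal solutions are global. Every deadline is the end of a step. On $[t_k,T_k)$ we have $w=0$ and $\psi=\psi_k$. So (11) gives ii).

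*Step two.* We show iii) and iv) for minimal systems. On $[0,s_1]$ the offset is bounded in $\mathcal C^r$ on each step, in terms of the data listed in iii). By (11), (14) and Lemma A.1, so are $x,\eta,u$. Lemma A.3 extends these bounds to $W_1$.

By (13), $\|\eta(s_j+\ell)\|\le C$ for all $j\ge1$, independently of the initial state. The interval $[s_j+\ell,s_{j+1}]$ has length at most $\Lambda$, and $w=0$ there. So (11), (14) and Lemma A.1 bound $x,\eta,u$ on it, independently of $j$ and of the initial state. In particular, this bounds $\eta(s_{j+1})$. Lemma A.3 then gives such a bound on $W_{j+1}$.

*Step three.* We show iii) in general. In Kalman coordinates $\eta=(\eta_1,\eta_2,\eta_3)$,

$$
Q=\begin{pmatrix}Q_1&*&*\\0&Q_2&Q_{23}\\0&0&Q_3\end{pmatrix},\qquad P=\begin{pmatrix}P_1\\P_2\\0\end{pmatrix},\qquad S=\begin{pmatrix}0&S_2&S_3\end{pmatrix},
$$

where $(Q_2,P_2,S_2)$ is controllable and observable. By Definition 2.2(c), $Q_1$ and $Q_3$ are Hurwitz. So $\eta_3$ is bounded in terms of $\eta(0)$ and the bound for $g$, whatever the input.

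We absorb $S_3\eta_3$ and $Q_{23}\eta_3$ into the perturbations of the equations for $y$ and $\eta_2$. All estimates above use only a bound for these perturbations along the solution. Step two therefore bounds $x,\eta_2,u$. If $\eta_2$ is absent, only the rough bounds in Step two of Lemma A.3 are needed. Finally, $\eta_1$ solves a Hurwitz system with bounded forcing and is bounded as well. ∎

**Proof of Theorem 3.2.** *Step one.* We show i). Existence, (2a) and (2b) follow as above. By (11), $x$ is bounded. Since $Q$ is Hurwitz, $\eta$ is bounded. Lemma A.1 then bounds $u$ uniformly over all steps.

*Step two.* For ii), we isolate one mode. Let $\mu+\mathrm i\Omega$ be an eigenvalue of $Q$ with $\mu\ge0$. Let $v^*$ be a left eigenvector, chosen real if $\Omega=0$. Stabilizability implies $v^*P\ne0$. Put

$$
\zeta(t)=\operatorname{Re}\big(e^{-\mathrm i\Omega t}v^*\eta(t)\big),\qquad\phi(t)=\operatorname{Re}\big(e^{-\mathrm i\Omega t}v^*P\big)^\top.
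$$

The function $\phi$ is smooth, periodic and not identically zero. Along every solution,

$$
\dot\zeta=\mu\zeta+\langle\phi,y_{\rm ref}+e\rangle+\tilde g,\qquad|\tilde g|\le\|v\|\sup\|g\|.\tag{21}
$$

Let $H$ be the preview. Choose a smooth $\Theta:\mathbb R\to[0,1]$ which is zero on $(-\infty,H]$ and one on $[H+1,\infty)$. There are $c_0,L_0>0$ such that, for all $t\ge0$ and $L\ge L_0$,

$$
\int_0^Le^{-\mu s}\Theta(s)\|\phi(t+s)\|^2\,ds\ge c_0\int_0^Le^{-\mu s}\,ds.\tag{22}
$$

For $\mu>0$ this follows by keeping one period of $\phi$ after time $H+1$, and for $\mu=0$ by counting periods. Set

$$
M_0=2\|\phi\|_\infty+\|v\|\sup\|g\|,\qquad\alpha=(M_0+1)/c_0.
$$

*Step three.* We construct a reference. Since (G) fails, there are intervals $I_k=[\theta_k,\theta_k+k]$ in which every open subinterval of length $1/k$ meets $\mathcal I$. Taking the final parts of longer such intervals, we may assume $\theta_1>0$ and $\theta_{k+1}\ge\theta_k+k+1$. Every point of $I_k$ is within distance $1/k$ of $\mathcal I$.

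Suppose that a causal controller solves the problem. Let

$$
y_{\rm ref}(t)=\alpha\,\phi(t)\sum_{k\ge1}\sigma_k\,\Theta(t-\theta_k)\big(1-\Theta(t-\theta_k-k+H)\big),\qquad\sigma_k\in\{-1,1\}.
$$

The $k$-th term vanishes for $t\le\theta_k+H$ and for $t\ge\theta_k+k+1$. So $y_{\rm ref}\in\mathcal W^{r,\infty}$ for every choice of signs, and the closed loop on $[0,\theta_k]$ does not depend on $\sigma_k,\sigma_{k+1},\dots$

We choose the signs and a solution inductively. Given the solution on $[0,\theta_k]$, pick $\sigma_k$ with $\sigma_k\zeta(\theta_k)\ge0$, and extend the solution to $[0,\theta_{k+1}]$. The result is a global closed-loop solution, which satisfies (2a)–(2c) by assumption.

*Step four.* By (2c) and (1), $\dot e$ is bounded. Since $\|e\|\le1$ on $\mathcal I$, we have $\|e\|\le2$ on $I_k$ for all large $k$. For large $k$, (21) and (22) give

$$
\sigma_k\zeta(\theta_k+k)\ge e^{\mu k}(\alpha c_0-M_0)\int_0^ke^{-\mu s}\,ds\ge k.
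$$

Thus $\eta$ is unbounded, contradicting (2c). ∎

**Proof of Corollary 3.3.** Since $\partial_uF(0)$ is invertible, a linear substitution $\eta\mapsto\eta+\Xi x$ removes first $u$ and then $y^{(r-1)},\dots,\dot y$ from the linearized internal dynamics. The linearization then has the form (1). Here $f$ is linear and has the high-gain property, $g_1=0$, and $g_2$ is a linear function of $d$. By the Hautus test, this system is minimal.

Divide all signals in (10) by $\delta$. The scaled data are bounded independently of $\delta$. The scaled equations consist of the linearization and a remainder which tends to zero, uniformly on bounded sets, as $\delta\to0$. Let $C_0$ be the bound of Theorem 3.1 iii) for these data and for the linearization with any additional perturbation of norm at most one.

Let $\mathcal B$ be the closed ball of radius $C_0+1$ in the scaled variables $(x,\eta,u)$. Choose $\delta_0\le1$ such that, for $\delta\le\delta_0$ and scaled disturbances of norm at most one, the remainder is defined and bounded by one on $\mathcal B$. Extend it from $\mathcal B$ by radial retraction. Theorem 3.1 applies to this modified system. Its maximal solutions are global and bounded by $C_0$, so they solve the unmodified system.

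Conversely, suppose that a solution of the unmodified system leaves $\mathcal B$, and let $t^*$ be the infimum of the times at which it is outside. Up to $t^*$ it solves the modified system, so it agrees there with a global solution of that system. The value $u(t^*)$ is determined by the state on $[0,t^*]$. Hence $\|(x,\eta,u)(t^*)\|\le C_0$. As $(x,\eta,u)$ is right-continuous, this contradicts the choice of $t^*$. So both systems have the same solutions. Scaling back gives the claim, since $\delta\psi_k\le\psi_k$. ∎

**Proof of Proposition 4.1.** We use Step two of the proof of Theorem 3.2, with $H=0$ and an eigenvalue of maximal real part. Let

$$
y_{\rm ref}(t)=\sigma\alpha\,\Theta(t-t_2)\phi(t),
$$

where $\sigma\in\{-1,1\}$ is chosen such that $\sigma\zeta(t_2)\ge0$. This is possible by causality. The reference and its first $r$ derivatives are bounded by a constant $K_0$ which does not depend on $\Lambda$.

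Since $\zeta$ is bounded and $\mu>0$, (21) implies

$$
0=\zeta(t_2)+\int_{t_2}^\infty e^{-\mu(t-t_2)}\big(\langle\phi,y_{\rm ref}+e\rangle+\tilde g\big)\,dt.
$$

After $t_2$ we have $\|e\|\le1$ outside the windows. Also $T_j-t_2\ge\Lambda+(j-2)\ell$ for $j\ge2$. Multiplying by $\sigma$ and letting $L\to\infty$ in (22), we obtain

$$
0\ge\frac1\mu-\|\phi\|_\infty\,E\,\frac{e^{-\mu\Lambda}}{1-e^{-\mu\ell}}.
$$

This proves ii).

For i), the first estimate in (13) and equation (14) give, for $j\ge2$,

$$
\|\eta(T_j)\|\le C\Big(\|e^{Q\Lambda}\|+\int_0^\Lambda\|e^{Qt}\|\,dt\Big)\le C(1+\Lambda)^{\nu-1}e^{\mu\Lambda},
$$

with $C$ independent of $\Lambda$. The second estimate in (13) completes the proof. ∎
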